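\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}_{\sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp decompositions of one-layer neural networks]{Sharp decompositions of one-layer neural networks into reproducing kernel Banach and Hilbert spaces}
\author{Claude}
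\date{Autonomous unpublished manuscript}

\begin{abstract}
Shin and Kang decomposed the integral RKBS into a sum of $1$-norm RKBSs over a maximal singular family of measures. We determine exactly when such a decomposition exists with $p$-norm summands for $p>1$, and in particular with RKHSs. It exists for ReLU networks and not for tanh networks. We also show that the number of non-discrete measures needed in a decomposition is either zero or the continuum. Finally, for networks with a non-polynomial activation in dimension at least two, we show that continuum many are needed, by proving a converse to the decomposition theorem.
\end{abstract}
\maketitle

\section{Introduction}
A one-layer neural network of infinite width is an integral of neurons $\sigma(\cdot,w)$ against a signed measure on a parameter space $\Omega$. Normed by the least total variation of a representing measure, these functions form the space $\F_1$ of Bach \cite{Bach}, a close relative of the Barron space \cite{EMW}. Bartolucci et al.\ \cite{BDRV} studied it as a reproducing kernel Banach space (RKBS), the \emph{integral RKBS} $\F_\sigma(\X,\Omega)$. If one fixes a probability measure $\pi$ and admits only densities in $L^p(\pi)$, one obtains the \emph{$p$-norm RKBS} $\Ls^p(\pi)$ of \cite{SHSB}. For $p=2$ this is the reproducing kernel Hilbert space (RKHS) of a random feature kernel.

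Shin and Kang introduced infinite sums of RKBSs. Their main theorem \cite[Theorem 4.4]{SK} states that
\begin{equation}\label{eq:SK}
\F_\sigma(\X,\Omega)\equiv\sum_{i\in I}\Ls^1(\mu_i),
\end{equation}
with equality of norms, whenever $\{\mu_i\}_{i\in I}$ is a maximal family of mutually singular probability measures. The theorem is confined to $p=1$. For $p=2$, the case relevant to kernel methods, they obtain inclusions of finite sums in $\F_\sigma(\X,\Omega)$. Moreover, the family in \eqref{eq:SK} does not depend on $\sigma$, so many of its members may be superfluous.

This leaves two questions:
\begin{itemize}
\item[(1)] For which $\sigma$ is there a singular family for which \eqref{eq:SK} holds with an exponent $p>1$?
\item[(2)] Which summands are needed, and is the maximality of the family necessary?
\end{itemize}

Theorem \ref{thm:p} answers the first question for every continuous $\sigma$. The answer does not depend on $p>1$. A decomposition exists if and only if representing measures can be moved onto small sets, and in that case one maximal singular family serves all exponents. On the same parameter set, the condition holds for ReLU and fails for tanh (Proposition \ref{prop:relu}).

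For the second question we prove a dichotomy, again for every continuous $\sigma$ (Theorem \ref{thm:zero}). Either the Dirac measures alone decompose the space, or every decomposition uses continuum many non-discrete measures. We then decide the dichotomy for networks in dimension $d\ge2$ whose weights and inputs range over dual balls. The second case occurs for every continuous activation that is not a polynomial on the relevant range (Proposition \ref{prop:poly}). This follows from a converse to \eqref{eq:SK}, Theorem \ref{thm:net}. For Euclidean balls it says that any decomposing family must be maximal after projection to the directions of the weights.

\subsection{Related Work}
E, Ma and Wu \cite{EMW} wrote the Barron space as a union of RKHSs. Spek et al.\ \cite{SHSB} proved that $\F_\sigma(\X,\Omega)$ is the union of the spaces $\Ls^p(\pi)$ over \emph{all} probability measures $\pi$, and identified a predual. The difficulty in question (1) is thus the requirement that the measures be mutually singular, as they are in \eqref{eq:SK}.

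For ReLU and its powers, information on the representing measure can be recovered from the function by differentiation and the Radon transform \cite{OWSS,PN}, and in special cases the space is known up to isomorphism \cite{EW}. These arguments use the particular form of the activation. We also use the Radon transform, but only to construct test functionals, and we need no inversion formula for the network. Detecting non-polynomiality by mollification is an idea from \cite{LLPS}.

Whether Dirac measures suffice is a question about norm closed and weak* closed convex hulls. The classical results here are due to Bessaga and Pe{\l}czy\'nski \cite{BP} for separable duals and to Haydon \cite{Hay} for duals of spaces not containing $\ell^1$. See \cite{GS} for quantitative results. The first step of Lemma \ref{lem:perfect} is borrowed from Haydon's argument. What we add is that, when Dirac measures do not suffice, fewer than continuum many further summands cannot make up the difference.

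\subsection{Organization}
Section 2 fixes notation and states the classical theorems that we use. Section 3 recalls the function spaces and their sums. Section 4 contains the three main theorems, and Section 5 applies them to specific classes of activations. Section 6 lists what remains open.

\section{Preliminaries and notations}
Throughout, $\X\subset\R^d$ and $\Omega\subset\R^D$ are non-empty compact sets, $\sigma\in C(\X\times\Omega)$ is not identically zero, and $1\le p\le\infty$. We write $\mathcal B_1\equiv\mathcal B_2$ when two function spaces have the same elements and the same norm. The cardinality of the continuum is $\cc$. The continuum hypothesis is not assumed.

\subsection{Review of measure theory}
Let $\M(\Omega)=C(\Omega)^*$ be the space of finite signed Borel measures with the total variation norm $\|\cdot\|$, and let $P(\Omega)$ be the set of probability measures with the weak* topology. A measure is \emph{discrete} if it is concentrated on a countable set, and \emph{diffuse} if it has no atoms. A \emph{singular family} is a set of mutually singular members of $P(\Omega)$. By Zorn's lemma, each is contained in a maximal one.

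If $\fS$ is a singular family, the Lebesgue decomposition splits each $\mu\in\M(\Omega)$ as
\begin{equation}\label{eq:leb}
\mu=\mu'+\mu'',\qquad \mu'=\sum_{\pi\in\fS}h_\pi\pi,\qquad |\mu|=\sum_{\pi\in\fS}|h_\pi|\pi+|\mu''|.
\end{equation}
Here $h_\pi\in L^1(\pi)$ is non-zero for at most countably many $\pi$, and $\mu''$ is singular to every $\pi\in\fS$.

\subsection{Three classical theorems}
Apart from basic functional analysis, the proofs in Section 4 use the following results.
\begin{itemize}
\item[(T1)] (Choquet, Milman, Bauer; see \cite[Sections 1 and 3]{Ph}.) Let $B$ be a metrizable compact convex subset of a locally convex space. Every point of $B$ is the barycenter of a probability measure concentrated on the extreme points. A closed set whose closed convex hull is $B$ contains all extreme points. The only probability measure on $B$ whose barycenter is an extreme point $z$ is $\delta_z$.
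\item[(T2)] (Mycielski; see \cite[Theorem 19.1]{Ke}.) Let $Z$ be a non-empty compact metric space without isolated points, and let $O\subset Z^2$ be a countable intersection of dense open sets. Then there is a Cantor set $\mathcal C\subset Z$ such that $(z,z')\in O$ for all distinct $z,z'\in\mathcal C$.
\item[(T3)] (Helgason \cite[Chapter I, \S2]{He}.) Let $d\ge2$, and let $\Psi\in C^\infty(S^{d-1}\times\R)$ satisfy $\Psi(-\omega,-s)=\Psi(\omega,s)$ and vanish for $|s|\ge r$. Suppose that for each $k\ge0$ the moment $\int\Psi(\omega,s)s^k\,ds$ is the restriction to $S^{d-1}$ of a homogeneous polynomial of degree $k$, possibly zero. Then there is $\eta\in C^\infty(\R^d)$, supported in $\{|y|\le r\}$, whose integral over each hyperplane $\{y\cdot\omega=s\}$ is $\Psi(\omega,s)$.
\end{itemize}

\section{Reproducing kernel Banach spaces}
An RKBS on $\X$ is a Banach space of real functions on $\X$ in which point evaluations are continuous.

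\subsection{Integral RKBS and $p$-norm RKBS}
For $\mu\in\M(\Omega)$ put $(A\mu)(x)=\int_\Omega\sigma(x,w)\,d\mu(w)$. The integral RKBS $\F=\F_\sigma(\X,\Omega)$ is the image of $A$. For $\pi\in P(\Omega)$, the $p$-norm RKBS $\Ls^p(\pi)$ is the image of $L^p(\pi)$ under $h\mapsto A(h\pi)$. Their norms are
\[
\|f\|_\F=\inf\{\|\mu\|:A\mu=f\},\qquad \|f\|_{\Ls^p(\pi)}=\inf\{\|h\|_{L^p(\pi)}:A(h\pi)=f\}.
\]
Thus $\|f\|_\F\le\|f\|_{\Ls^1(\pi)}\le\|f\|_{\Ls^p(\pi)}$. Since $L^1(\pi)$ is separable, $\Ls^p(\pi)$ is a separable subset of $\F$. We call $\sigma_w=A\delta_w$ a \emph{neuron}.

Let $\G$ be the closed linear span of $\{\sigma(x,\cdot):x\in\X\}$ in $C(\Omega)$. Since $\ker A=\G^\perp$, the pairing
\[
\langle A\mu,u\rangle=\int_\Omega u\,d\mu\qquad(u\in\G)
\]
identifies $\F$ isometrically with $\G^*$; compare \cite{SHSB}. We denote the closed unit ball of $\F$ by $B$. It is weak* compact and metrizable, and it equals $\{A\mu:\|\mu\|\le1\}$. The map $A$ is weak* continuous, so $B$ is the weak* closed convex hull of the weak* compact set $\{\pm\sigma_w:w\in\Omega\}$. Unless the weak* topology is named, closure and density in $\F$ refer to the norm.

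\subsection{Infinite sums}
Let $\{\pi_j\}_{j\in J}$ be any family in $P(\Omega)$. Following \cite[Proposition 3.7]{SK}, $\sum_{j}\Ls^p(\pi_j)$ is the RKBS of all $f=\sum_jf_j$ with $\sum_j\|f_j\|_{\Ls^p(\pi_j)}<\infty$, normed by the infimum of the last sum. These series converge in $\F$, and the inclusion of the sum in $\F$ has norm at most one. The special case
\[
\At=\sum_{w\in\Omega}\Ls^1(\delta_w)
\]
is the space of countable networks $\sum_kc_k\sigma_{w_k}$, normed by the infimum of $\sum_k|c_k|$.

We compare such sums with $\F$ through the usual iteration from the open mapping theorem.

\begin{lemma}\label{lem:open}
Let $\mathcal B$ be one of these sums and let $C\ge1$. If $B$ lies in the closure in $\F$ of $\{f:\|f\|_{\mathcal B}\le C\}$, then $\mathcal B=\F$ and $\|f\|_{\mathcal B}\le C\|f\|_\F$ for all $f\in\F$. For $C=1$ this gives $\mathcal B\equiv\F$.
\end{lemma}
\begin{proof}
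Let $f\in B$ and $0<\eps<1$. Choose $f_0,f_1,\dots$ successively with $\|f_n\|_{\mathcal B}\le C\eps^n$ and $\|f-f_0-\dots-f_n\|_\F\le\eps^{n+1}$. Then $\sum_nf_n$ converges in $\mathcal B$ to $f$, and $\|f\|_{\mathcal B}\le C/(1-\eps)$.
\end{proof}

\subsection{One-layer neural networks}
By a \emph{network} we mean the case
\[
\Omega=\Omega_1\times\Omega_2,\qquad \sigma(x,(\theta,b))=g(x\cdot\theta-b),
\]
where $\Omega_1\subset\R^d$ and $\Omega_2\subset\R$ are compact and the activation $g:\R\to\R$ is continuous.

Let $\PP$ be the compact metric space of lines through the origin of $\R^d$, and let $[\theta]\in\PP$ be the line through $\theta\ne0$. For $\mu\in\M(\Omega)$, its \emph{direction measure} $\bar\mu$ is the image under $(\theta,b)\mapsto[\theta]$ of the restriction of $|\mu|$ to $\{\theta\neq0\}$. For a function $\psi$ on $\PP$ we put $\tilde\psi(\theta,b)=\psi([\theta])$ if $\theta\ne0$, and $\tilde\psi(0,b)=0$.

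\section{Main Results}

\subsection{Decomposition with exponent $p>1$}
In this subsection and the next, $\sigma$ is arbitrary. The following condition says that representing measures can be moved onto small sets at almost no cost.

\begin{definition}\label{def:flex}
We call $\sigma$ \textbf{flexible} if for every $f\in B$, every positive diffuse $\lambda\in\M(\Omega)$ and every $\eps>0$, there are a Borel set $E\subset\Omega$ and a measure $\mu\in\M(\Omega)$ concentrated on $E$ such that
\[
\|\mu\|\le1,\qquad \|A\mu-f\|_\F<\eps,\qquad \lambda(E)<\eps.
\]
\end{definition}

We first show that flexibility is necessary. The reason is that nearly optimal representations of functions close to an extreme point must concentrate, which densities bounded in $L^p$ cannot do.

\begin{lemma}\label{lem:nec}
If $\F\equiv\sum_{i\in I}\Ls^p(\mu_i)$ for some $p>1$ and some singular family $\{\mu_i\}_{i\in I}$, then $\sigma$ is flexible.
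\end{lemma}
\begin{proof}
The set of $f\in B$ that satisfy Definition \ref{def:flex} for all $\lambda$ and $\eps$ is convex and closed, and it contains every $\pm\sigma_w$. By (T1), each $f\in B$ is the weak* barycenter of a probability measure $\xi$ on the extreme points of $B$, and these points have the form $\pm\sigma_w$. Splitting off the discrete part of $\xi$, we may therefore assume that $\xi$ is diffuse.

Fix a metric for the weak* topology of $B$. For each $n$, partition $B$ into finitely many Borel cells of diameter at most $1/n$. Let $f_{n,z}\in B$ be the barycenter of the normalized restriction of $\xi$ to the cell containing $z$. For $\xi$-almost every $z$ this is defined for all $n$, and $f_{n,z}\to z$ weak*. By hypothesis there are measures $\tau_{n,z}$, depending on $z$ only through its cell, such that
\[
\tau_{n,z}=\sum_{i}h_{n,z,i}\,\mu_i,\qquad A\tau_{n,z}=f_{n,z},\qquad \sum_i\|h_{n,z,i}\|_{L^p(\mu_i)}\le1+\frac1n .
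\]
Since the family is singular, $|\tau_{n,z}|=\sum_i|h_{n,z,i}|\mu_i$. We claim that, for each fixed $i$,
\begin{equation}\label{eq:escape}
\|h_{n,z,i}\|_{L^1(\mu_i)}\to0\quad\text{as }n\to\infty,\text{ for $\xi$-almost every }z.
\end{equation}

The closed sets $\Phi_z=\{w:\sigma_w\in\{z,-z\}\}$ are disjoint for distinct pairs $\{z,-z\}$. Hence $\mu_i(\Phi_z)=0$ for all but countably many $z$, and so for $\xi$-almost every $z$. Fix such an extreme point $z$, with all $f_{n,z}$ defined, and note that $\|z\|_\F=1$. Let $(\tau^+,\tau^-)$ be a weak* cluster point of the pairs $(\tau_{n,z}^+,\tau_{n,z}^-)$. Then $A\tau^+-A\tau^-=z$ and $\|\tau^+\|+\|\tau^-\|\le1$, so the total mass is exactly one. The images of $\tau^\pm$ under $w\mapsto\pm\sigma_w$ add up to a probability measure on $B$ with barycenter $z$. By (T1) it is $\delta_z$, so $\tau^++\tau^-$ is concentrated on $\Phi_z$.

It follows that $|\tau_{n,z}|(\Omega\setminus U)\to0$ for every open $U\supset\Phi_z$. By H\"older's inequality,
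\[
\|h_{n,z,i}\|_{L^1(\mu_i)}\le2\mu_i(U)^{1-1/p}+|\tau_{n,z}|(\Omega\setminus U).
\]
Since $p>1$ and $\mu_i(U)$ can be made arbitrarily small, \eqref{eq:escape} follows.

Now let $h_{n,i}=\int h_{n,z,i}\,d\xi(z)$, which is a finite convex combination. Then $A(\sum_ih_{n,i}\mu_i)=f$ and $\sum_i\|h_{n,i}\|_{L^1(\mu_i)}\le1+1/n$. By \eqref{eq:escape} and dominated convergence, $\|h_{n,i}\|_{L^1(\mu_i)}\to0$ for each $i$.

Let $\lambda$ and $\eps$ be given. Choose Borel sets $E_i$ with $\mu_i(E_i)=1$ and $\lambda|_{E_i}\ll\mu_i$. The measures $\lambda|_{E_i}$ are mutually singular, so $\sum_i\lambda(E_i)\le\|\lambda\|$. Take a finite set $I_0$ with $\sum_{i\notin I_0}\lambda(E_i)<\eps$, and put
\[
\mu=\frac n{n+1}\sum_{i\notin I_0}h_{n,i}\mu_i .
\]
Then $\|\mu\|\le1$, and $\mu$ is concentrated on a countable union of sets $E_i$ with $i\notin I_0$. This union has $\lambda$-measure less than $\eps$. Finally, $\|A\mu-f\|_\F\le\frac1{n+1}+\sum_{i\in I_0}\|h_{n,i}\|_{L^1(\mu_i)}<\eps$ for large $n$.
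\end{proof}

For the converse we need a family that is adapted to $\sigma$. For a singular family $\fS$, let $D(\fS)\subset B$ be the closed convex hull of
\[
\{A(h\pi):\pi\in\fS,\ \|h\|_{L^\infty(\pi)}\le1\}.
\]

\begin{lemma}\label{lem:suff}
If $\sigma$ is flexible, there is a singular family $\fS$ with $D(\fS)=B$.
\end{lemma}
\begin{proof}
Call a singular family $\fS$ \emph{good} if it contains all Dirac measures and
\[
A(h\pi)\in D(\fS)\quad\text{whenever }\pi\in\fS\text{ and }\|h\|_{L^1(\pi)}\le1.
\]
The Dirac measures form a good family, and the union of a non-empty chain of good families is good. Let $\fS$ be maximal among good families. In the decomposition \eqref{eq:leb} relative to $\fS$, we have $A\mu'\in\|\mu'\|D(\fS)$, and $\mu''$ is diffuse.

Let $f\in B$. We construct functions $f_n\in B$, measures $\mu_n$, Borel sets $E_n$ and countable sets $T_n\subset B$ recursively. Given $f_n$, obtain $\mu_n$ and $E_n$ from Definition \ref{def:flex}, applied to $f_n$ with
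\[
\lambda=\sum_{k<n}|\mu_k''|,\qquad \eps=2^{-n}.
\]
Let $T_n$ be a countable dense subset of $\{A\tau:\tau\ll|\mu_n''|,\ \|\tau\|\le1\}$. We take $f_n$ from $\{f\}\cup\bigcup_{k<n}T_k$, using a diagonal enumeration so that every element of $T=\{f\}\cup\bigcup_kT_k$ is taken infinitely often.

Let $\nu_n$ be the restriction of $\mu_n''$ to $E_n\setminus\bigcup_{k>n}E_k$. These sets are disjoint, so
\[
\fS'=\fS\cup\{|\nu_n|/\|\nu_n\|:\nu_n\ne0\}
\]
is a singular family. Since $|\mu_n''|(E_k)<2^{-k}$ for $k>n$, we have $\|\mu_n''-\nu_n\|\le2^{-n}$, and hence
\[
\|A(\mu_n'+\nu_n)-f_n\|_\F\le2^{1-n}.
\]
The density of $\nu_n$ with respect to $|\nu_n|$ has modulus one, so $A\nu_n\in\|\nu_n\|D(\fS')$. As $\|\mu_n'\|+\|\nu_n\|\le1$ and $0\in D(\fS')$, we get $A(\mu_n'+\nu_n)\in D(\fS')$. Each element of $T$ equals $f_n$ for infinitely many $n$, so $T\subset D(\fS')$.

By the choice of the sets $T_n$, the family $\fS'$ is good. Maximality gives $\fS'=\fS$, and therefore $f\in D(\fS)$.
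\end{proof}

The two lemmas answer question (1).

\begin{theorem}[Decomposition for all exponents]\label{thm:p}
The following are equivalent.
\begin{enumerate}
\item There are $p>1$ and a singular family $\{\mu_i\}_{i\in I}$ with $\F\equiv\sum_{i\in I}\Ls^p(\mu_i)$.
\item The function $\sigma$ is flexible.
\item There is a maximal singular family $\{\mu_i\}_{i\in I}$ such that
\[
\F_\sigma(\X,\Omega)\equiv\sum_{i\in I}\Ls^p(\mu_i)\qquad\text{for every }1\le p\le\infty.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:nec} shows that (1) implies (2), and (3) clearly implies (1). Assume (2), and extend the family $\fS$ of Lemma \ref{lem:suff} to a maximal singular family $\{\mu_i\}_{i\in I}$. For each $p$, the unit ball of $\sum_i\Ls^p(\mu_i)$ contains the set that generates $D(\fS)=B$. Lemma \ref{lem:open} now gives (3).
\end{proof}

\subsection{The number of non-discrete summands}
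The next lemma starts from one functional that is small on all neurons. It produces continuum many measures that are separated from each other, and from any finite set of neurons.

\begin{lemma}\label{lem:perfect}
Let $\phi\in\F^*$ satisfy $|\phi(\sigma_w)|\le1$ for all $w$. Put $M=\|\phi\|$, and suppose that $0<\eps<M-1$. Then there is a set $\mathcal C\subset P(\Omega)$ of cardinality $\cc$ with the following property. For all distinct $\nu,\nu'\in\mathcal C$ and every finite $F\subset\Omega$, some $u\in\G$ with $\|u\|_\infty\le M$ satisfies
\begin{equation}\label{eq:sep}
\int u\,d\nu>M-\eps,\qquad \int u\,d\nu'<1+\eps,\qquad |u|<1+\eps\ \text{ on }F.
\end{equation}
\end{lemma}
\begin{proof}
Choose $\mu$ with $\|\mu\|\le1$ and $\phi(A\mu)>M-\eps$. The functional $h\mapsto\phi(A(h|\mu|))$ on $L^1(|\mu|)$ is given by some $k\in L^\infty(|\mu|)$ with $\|k\|_\infty>M-\eps$. Replacing $\phi$ by $-\phi$ if necessary, we may assume that $\{k>M-\eps\}$ has positive measure. Let $\pi$ be the normalized restriction of $|\mu|$ to this set, and let $\Omega_0$ be its support. Then $\phi(A\nu)>M-\eps$ for every probability measure $\nu\ll\pi$. As $M-\eps>1$, the measure $\pi$ has no atoms. So $\Omega_0$ has more than one point, and the convex set $P(\Omega_0)$ has no isolated points.

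Let $O_n$ be the set of $(\nu,\nu')\in P(\Omega_0)^2$ such that, for every $F\subset\Omega$ with at most $n$ points, some $u\in\G$ with $\|u\|_\infty\le M$ satisfies \eqref{eq:sep}.

The set $O_n$ is open. Indeed, if $(\nu,\nu')\in O_n$, the open sets $\{|u|<1+\eps\}^n$ associated with these functions $u$ cover the compact space $\Omega^n$. Finitely many of them suffice, and the corresponding strict integral inequalities persist near $(\nu,\nu')$.

The set $O_n$ is also dense. The pairs with $\nu\ll\pi$ and $\nu'$ finitely supported are dense in $P(\Omega_0)^2$. For such a pair, $\phi(A\nu)>M-\eps$ and $\phi(A\nu')\le1$. By Goldstine's theorem, $\phi\in\G^{**}$ can be approximated on the finite set $\{A\nu,A\nu'\}\cup\{\sigma_w:w\in F\}$ by elements of $\G$ of norm at most $M$. Thus the pair lies in $O_n$.

Now apply (T2) to $\bigcap_nO_n$.
\end{proof}

We deduce that a decomposition with few non-discrete measures can be replaced by one with none. The family below need not be singular.

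\begin{theorem}[Zero or continuum]\label{thm:zero}
Let $\{\pi_j\}_{j\in J}\subset P(\Omega)$ have fewer than $\cc$ non-discrete members, and let $\mathcal B=\sum_j\Ls^p(\pi_j)$. If $\mathcal B=\F$ as sets, then $\At=\F$ as sets. More precisely, if $\|f\|_{\mathcal B}\le C\|f\|_\F$ for all $f\in\F$, then
\begin{equation}\label{eq:const}
\|f\|_{\At}\le\bigl(C+\sqrt{C^2-1}\bigr)\|f\|_\F\qquad(f\in\F).
\end{equation}
Consequently, exactly one of the following holds.
\begin{enumerate}
\item $\F\equiv\At$. In this case all diffuse $\mu_i$ can be deleted from \eqref{eq:SK}.
\item Every decomposition $\F\equiv\sum_j\Ls^p(\pi_j)$, for any $p$, involves at least $\cc$ non-discrete measures.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\mathcal B=\F$, a constant $C$ exists by the open mapping theorem, and necessarily $C\ge1$. Put $L=C+\sqrt{C^2-1}$, so that $L\ge1$ and $L+1/L=2C$. Suppose that \eqref{eq:const} fails. By Lemma \ref{lem:open} and the Hahn--Banach theorem, there is $\phi\in\F^*$ with $|\phi(\sigma_w)|\le1$ for all $w$ and $M=\|\phi\|>L$. Let $0<\eps<M-1$, and take $\mathcal C$ from Lemma \ref{lem:perfect}.

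The closed span in $\F$ of the spaces $\Ls^p(\pi_j)$ with $\pi_j$ non-discrete has a dense subset $Y$ of cardinality less than $\cc$. For discrete $\pi_j$ we have $\|\cdot\|_\At\le\|\cdot\|_{\Ls^p(\pi_j)}$. Since $\|A\nu\|_{\mathcal B}\le C$ for $\nu\in\mathcal C$, we can write
\[
A\nu=a_\nu+y_\nu+r_\nu,\qquad y_\nu\in Y,\qquad s_\nu+\|y_\nu\|_\F<C+\eps,\qquad\|r_\nu\|_\F<\eps,
\]
where $a_\nu=\sum_kc_k\sigma_{w_k}$ is a finite sum and $s_\nu=\sum_k|c_k|$.

As $Y$ has smaller cardinality than $\mathcal C$, there are $\nu\ne\nu'$ in $\mathcal C$ with $y_\nu=y_{\nu'}$. Label them so that $s:=s_\nu\ge s_{\nu'}$. Let $F$ be the set of parameters occurring in $a_\nu$ or $a_{\nu'}$, and take $u$ as in \eqref{eq:sep}. Pairing $u$ with $A\nu-A\nu'$ and with $A\nu$ gives
\begin{align*}
M-1-2\eps&<2s(1+\eps)+2M\eps,\\
M-\eps&<s(1+\eps)+M(C+\eps-s)+M\eps .
\end{align*}
Since $0\le s\le C+\eps$, these inequalities give $s\ge(M-1)/2-O(\eps)$ and $M+(M-1)s\le MC+O(\eps)$, with constants depending only on $M$ and $C$. Eliminating $s$ and letting $\eps\to0$, we obtain $M+(M-1)^2/2\le MC$. This says that $M+1/M\le2C$, which contradicts $M>L\ge1$.

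The dichotomy is the case $C=1$. For the last assertion in (1), maximality implies that each $w\in\Omega$ is an atom of some $\mu_i$, and then $\|\sigma_w\|_{\Ls^1(\mu_i)}\le1$. So the unit ball of the sum over the non-diffuse $\mu_i$ contains every neuron, and Lemma \ref{lem:open} applies.
\end{proof}

\begin{remark}\rm
Case (1) is not confined to separable spaces. Identify a Cantor set $\Omega$ with $\{\pm1\}^{\mathbb N}$, let $\X=\{0\}\cup\{1/n:n\ge1\}$, and put $\sigma(1/n,w)=w_n/n$ and $\sigma(0,w)=0$. Every element of the unit ball of $\ell^\infty$ has the form $\sum_{k\ge1}2^{-k}w^{(k)}$ with $w^{(k)}\in\Omega$. Hence $f\mapsto(nf(1/n))_n$ is an isometry of $\F$ onto $\ell^\infty$, and $\F\equiv\At$.
\end{remark}

\subsection{A converse for one-layer neural networks}
We now consider networks. Let $\|\cdot\|_\circ$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. Throughout this subsection we assume the following.
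\begin{itemize}
\item[(N1)] $\Omega_1\subset\{\|\theta\|_\circ\le1\}$, and the set $S=\{\theta\in\Omega_1:\|\theta\|_\circ=1\}$ is uncountable.
\item[(N2)] There are $\varrho>0$ and $b_*\in\Omega_2$ such that $\X\supset\{\|x\|_*\le\varrho\}$ and $t\mapsto g(t-b_*)$ is not a polynomial on $(-\varrho,\varrho)$.
\end{itemize}
Condition (N1) forces $d\ge2$. For $d\ge2$ it holds for every origin-symmetric convex body and for its boundary. No smoothness of $g$ is assumed, and $\Omega_2$ may be a single point.

Fix $a_0\in(0,\varrho)$ such that $g(\cdot-b_*)$ is not a polynomial on $(-a_0,a_0)$. Put $r_0=(\varrho-a_0)/2$ and $\Gamma=[-a_0,a_0]-\Omega_2$. Fix an even function $\chi\in C_c^\infty(-1,1)$ with integral one, and define
\[
W_m(r,t)=\int_\R g(t+rs)\chi^{(2m)}(s)\,ds\qquad(m\ge1,\ r\ge0,\ t\in\R).
\]
The first lemma selects a scale at which $W_m$ is extremal, in the manner of P\'olya peaks. It is essential that the bias $b_0$ does not depend on $m$.

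\begin{lemma}\label{lem:scale}
There are $b_0\in\Omega_2$ and an infinite set $\Lambda$ of positive integers with the following property. For each $m\in\Lambda$ there are $\kappa_m\in(0,r_0)$ and $a_m\in[-a_0,a_0]$ such that $c_m:=W_m(\kappa_m,a_m-b_0)\ne0$ and
\begin{equation}\label{eq:peak}
|W_m(\kappa_mr,t)|\le|c_m|\max(1,r)^{2m+1}\qquad(0\le r\le2,\ t\in\Gamma).
\end{equation}
\end{lemma}
\begin{proof}
Fix $m$, and put $k=2m+1$ and $H(r)=\max_{t\in\Gamma}|W_m(r,t)|$. Then $H$ is continuous and $H(0)=0$. As $r\to0$, the functions $r^{-2m}W_m(r,\cdot)$ converge to $g^{(2m)}$ in the sense of distributions. If $H(r)/r^k$ were bounded near $0$, then $g^{(2m)}$ would vanish in the interior of $\Gamma$, contrary to the choice of $a_0$. So there is $r_1\in(0,r_0)$ with
\[
H(r_1)/r_1^k>\max_{r_0\le r\le2r_0}H(r)/r^k .
\]
Let $\kappa_m$ maximize $H(r)/\max(r,r_1)^k$ on $[0,2r_0]$. Then $0<\kappa_m<r_0$ and $H(\kappa_m)>0$. For $0\le r\le2$,
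\[
H(\kappa_mr)\le H(\kappa_m)\Bigl(\frac{\max(\kappa_mr,r_1)}{\max(\kappa_m,r_1)}\Bigr)^k\le H(\kappa_m)\max(1,r)^k.
\]

Let $F$ consist of the least and greatest points of the non-empty sets $\Omega_2\cap[ja_0,(j+1)a_0]$, $j\in\mathbb Z$. Then $F$ is finite and $\Gamma=[-a_0,a_0]-F$. Hence $H(\kappa_m)=|W_m(\kappa_m,a_m-b_m)|$ for some $a_m\in[-a_0,a_0]$ and $b_m\in F$. Let $b_0$ be a value that $b_m$ takes infinitely often, and let $\Lambda$ be the set of these $m$.
\end{proof}

The second lemma multiplies these one-dimensional profiles by functions of the direction, without leaving $\G$.

\begin{lemma}\label{lem:radon}
Let $N(\theta)=|T^\top\theta|$ for an invertible matrix $T$, and suppose that $N\le\gamma\|\cdot\|_\circ$. Let $m\ge1$, and let $R$ be a polynomial on $\R^d$ of degree at most $2m$. Let $x_0\in\R^d$, $a\in\R$ and $\kappa>0$ satisfy $\|x_0\|_*+\gamma(|a|+\kappa)\le\varrho$. Then $\G$ contains the function $u$ given by $u(0,b)=0$ and
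\[
u(\theta,b)=\sum_{\pm}R\Bigl(\pm\frac{\theta}{N(\theta)}\Bigr)\,W_m\bigl(\kappa N(\theta),\ x_0\cdot\theta\pm aN(\theta)-b\bigr)\qquad(\theta\ne0).
\]
\end{lemma}
\begin{proof}
Put $R_1(\omega)=R((T^\top)^{-1}\omega)$ and
\[
\Psi(\omega,s)=\sum_\pm R_1(\pm\omega)\,\kappa^{-1}\chi^{(2m)}\Bigl(\frac{s\mp a}{\kappa}\Bigr).
\]
This function is smooth and even, and it vanishes for $|s|\ge|a|+\kappa$. Its $k$th moment in $s$ is
\[
\bigl(R_1(\omega)+(-1)^kR_1(-\omega)\bigr)\int(a+\kappa s)^k\chi^{(2m)}(s)\,ds .
\]
The integral is zero for $k<2m$. For $k\ge2m$, the first factor is a sum of homogeneous polynomials whose degrees are at most $k$ and have the parity of $k$. Multiplying them by powers of $|\omega|^2$ makes them homogeneous of degree $k$.

By (T3), $\Psi$ is the Radon transform of a smooth function $\eta$ supported in $\{|y|\le|a|+\kappa\}$. Since $\|Ty\|_*\le\gamma|y|$, the point $x_0+Ty$ lies in $\X$ for all $y$ in this ball. Therefore $u=\int\sigma(x_0+Ty,\cdot)\eta(y)\,dy$ belongs to $\G$. For $\theta\ne0$ and $\omega=T^\top\theta/N(\theta)$, Fubini's theorem gives
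\[
u(\theta,b)=\int_\R g\bigl(x_0\cdot\theta+N(\theta)s-b\bigr)\Psi(\omega,s)\,ds,
\]
which is the stated expression. For $\theta=0$ we get $g(-b)\int\eta=0$, because the zeroth moment of $\Psi$ vanishes.
\end{proof}

Call a non-empty compact set $K\subset S$ with $K\cap(-K)=\emptyset$ an \emph{interpolation set} if for every $\psi\in C(\PP)$ and $\eps>0$ there is $u\in\G$ such that
\begin{equation}\label{eq:interp}
|u|\le|\tilde\psi|+\eps\ \text{ on }\Omega,\qquad |u-\tilde\psi|\le\eps\ \text{ on }K\times\{b_0\}.
\end{equation}
For such $K$, the map $\theta\mapsto[\theta]$ is a homeomorphism of $K$ onto its image $[K]$.

\begin{proposition}\label{prop:interp}
Some Cantor set $K\subset S$ is an interpolation set. If $\|\cdot\|_\circ=|\cdot|$, then every non-empty compact $K\subset S$ with $K\cap(-K)=\emptyset$ is an interpolation set.
\end{proposition}
\begin{proof}
\emph{The Euclidean case.} For $\omega\in S^{d-1}$ put
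\[
\zeta(\omega)=\frac{\operatorname{dist}(\omega,-K)}{\operatorname{dist}(\omega,K)+\operatorname{dist}(\omega,-K)}.
\]
Then $\zeta\ge0$, $\zeta(\omega)+\zeta(-\omega)=1$, and $\zeta=1$ on $K$. Choose a polynomial $R$ with $|R(\omega)-\zeta(\omega)\psi([\omega])|\le\eps/2$ on $S^{d-1}$, and choose $m\in\Lambda$ with $2m\ge\deg R$. Apply Lemma \ref{lem:radon} to $R/c_m$ with $N=|\cdot|$, $\gamma=1$, $x_0=0$, $a=a_m$ and $\kappa=\kappa_m$. Since $\pm a_m|\theta|-b\in\Gamma$, inequality \eqref{eq:peak} gives
\[
|u(\theta,b)|\le|R(\theta/|\theta|)|+|R(-\theta/|\theta|)|\le|\psi([\theta])|+\eps\qquad(\theta\neq0).
\]
For $\theta\in K$ it gives $|u(\theta,b_0)-R(\theta)|\le|R(-\theta)|\le\eps/2$. This proves \eqref{eq:interp}.

\emph{Peak functions for a general norm.} Fix $e\in S$, and choose $\ell\in\R^d$ with $\|\ell\|_*=\ell\cdot e=1$. Put $q(\theta)=c|\theta-(\ell\cdot\theta)e|^2$, where $c>0$ is so small that $q\le\|\cdot\|_\circ^2$. Define
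\[
N(\theta)=\bigl((\ell\cdot\theta)^2+q(\theta)\bigr)^{1/2},\qquad Q(\theta)=(\ell\cdot\theta)^2-\tfrac12q(\theta).
\]
The quadratic form $N^2$ is positive definite, $N\le\sqrt2\|\cdot\|_\circ$, and $N(e)=Q(e)=1$. On the compact set $Z=\{\theta:|\ell\cdot\theta|\le1,\ q(\theta)\le1\}$ we have $|Q|\le1$, with equality only at $\pm e$.

For $m\in\Lambda$, apply Lemma \ref{lem:radon} with $\gamma=\sqrt2$, $R=Q^m/(2c_m)$, $x_0=a_m\ell$, $a=0$ and $\kappa=\kappa_m$. This is allowed because $a_0+\sqrt2r_0\le\varrho$. We obtain $v_m\in\G$ with $v_m(0,b)=0$ and
\[
v_m(\theta,b)=c_m^{-1}\,Q\bigl(\theta/N(\theta)\bigr)^m\,W_m\bigl(\kappa_mN(\theta),\ a_m\,\ell\cdot\theta-b\bigr).
\]
In particular $v_m(e,b_0)=1$. Let $(\theta,b)\in\Omega$ with $\theta\ne0$. The vector $\theta'=\theta/\min(1,N(\theta))$ lies in $Z$, and $a_m\,\ell\cdot\theta-b\in\Gamma$. So \eqref{eq:peak} yields
\[
|v_m(\theta,b)|\le\bigl|Q\bigl(\theta/N(\theta)\bigr)\bigr|^m\max(1,N(\theta))^{2m+1}=N(\theta')\,|Q(\theta')|^m.
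\]
The function $N|Q|^m$ tends to zero uniformly on $Z$ outside any neighbourhood of $\{e,-e\}$, and $N$ is close to one near $\pm e$. Hence, as $m\to\infty$ in $\Lambda$, we have $\|v_m\|_\infty\to1$. Moreover, for every neighbourhood $U$ of $[e]$, the functions $v_m$ tend to zero uniformly outside $\Omega_U:=\{(\theta,b)\in\Omega:\theta\neq0,\ [\theta]\in U\}$.

\emph{The Cantor set.} The uncountable compact set $S$ contains a non-empty perfect set $S_0$ of $\|\cdot\|_\circ$-diameter less than $2$. It has no antipodal pairs, so $\theta\mapsto[\theta]$ embeds it in $\PP$. We construct closed sets $V_s\subset S_0$ with non-empty interior in $S_0$, indexed by finite binary words $s$ and disjoint for distinct words of equal length. Start with $V_\emptyset=S_0$.

At step $n$, choose two distinct interior points $e_{t0},e_{t1}$ of each $V_t$ with $|t|=n-1$. For $|s|=n$, choose disjoint open neighbourhoods $U_s$ of the points $[e_s]$, of diameter at most $2^{-n}$. The previous paragraph provides $u_s\in\G$ with
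\[
u_s(e_s,b_0)=1,\qquad\|u_s\|_\infty\le1+4^{-n},\qquad|u_s|\le4^{-n}\ \text{ outside }\Omega_{U_s}.
\]
For $s\in\{t0,t1\}$, let $V_s\subset V_t$ be a closed neighbourhood of $e_s$ in $S_0$ such that $[V_s]\subset U_s$ and $|u_s(\cdot,b_0)-1|\le4^{-n}$ on $V_s$. Then $K=\bigcap_n\bigcup_{|s|=n}V_s$ is a Cantor set.

Given $\psi\in C(\PP)$, put $u=\sum_{|s|=n}\psi([e_s])u_s$. A point of $\Omega$ lies in $\Omega_{U_s}$ for at most one word $s$ of length $n$, and the terms belonging to the other words contribute at most $2^{-n}\|\psi\|_\infty$ there. Since $\psi$ is uniformly continuous, \eqref{eq:interp} holds for large $n$.
\end{proof}

We can now prove the converse to \eqref{eq:SK}. However large the kernel of $A$ may be, the directions used by a measure on $K\times\{b_0\}$ must appear in every other representation of the same function.

\begin{theorem}[Necessity of maximality]\label{thm:net}
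Assume \textup{(N1)} and \textup{(N2)}, and let $K$ be an interpolation set.
\begin{enumerate}
\item For every $\nu\in\M(\Omega)$ concentrated on $K\times\{b_0\}$, every $\mu\in\M(\Omega)$ and every Borel set $E\subset\PP$,
\[
\|A\nu-A\mu\|_\F\ge\bar\nu(E)-\bar\mu(E).
\]
In particular, $A$ embeds $\M(K\times\{b_0\})$ isometrically in $\F$.
\item Let $\{\pi_j\}_{j\in J}\subset P(\Omega)$ be any family such that $\sum_j\Ls^p(\pi_j)$ is dense in $\F$. Then no probability measure on $[K]$ is singular to all the direction measures $\bar\pi_j$. If $\Omega_1$ is the Euclidean unit ball or sphere, then no probability measure on $\PP$ is singular to all $\bar\pi_j$.
\item Every family as in \textup{(2)} has at least $\cc$ non-discrete members.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\psi\in C(\PP)$ with $|\psi|\le1$, and take $u$ as in \eqref{eq:interp}. We have $\int u\,d\nu=\langle A\nu-A\mu,u\rangle+\int u\,d\mu$. Letting $\eps\to0$, we obtain
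\[
\int\tilde\psi\,d\nu\le\|A\nu-A\mu\|_\F+\int|\psi|\,d\bar\mu .
\]
By approximation in $L^1(\bar\nu+\bar\mu)$, this extends to all Borel functions with $|\psi|\le1$. Since $(\theta,b_0)\mapsto[\theta]$ embeds $K\times\{b_0\}$ in $\PP$, we can choose $\psi$ with $|\psi|=\mathbf 1_E$ and $\int\tilde\psi\,d\nu=\bar\nu(E)$. This proves the inequality. The case $\mu=0$, $E=\PP$ gives $\|A\nu\|_\F=\|\nu\|$.

(2) Suppose that $\lambda\in P([K])$ is singular to all $\bar\pi_j$. Let $\nu$ be the probability measure on $K\times\{b_0\}$ with $\bar\nu=\lambda$. Each element of the sum has the form $A\mu$ with $\mu=\sum_jh_j\pi_j$, where at most countably many $h_j$ are non-zero. Then $\bar\mu\perp\lambda$, so $\|A\nu-A\mu\|_\F\ge1$ by (1). This contradicts density.

In the Euclidean case, Proposition \ref{prop:interp} shows that $\PP$ is covered by the images of finitely many interpolation sets. A probability measure on $\PP$ gives positive mass to one of these images, and we apply the above to its normalized restriction.

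(3) Take $K$ to be the Cantor set of Proposition \ref{prop:interp}. The coin-tossing measures with parameters in $(0,1)$ give $\cc$ mutually singular diffuse probability measures on $[K]$. By (2), each fails to be singular to some $\bar\pi_j$. For a given $j$ this happens for at most countably many of them, and for none if $\pi_j$ is discrete.
\end{proof}

\section{Application}

\subsection{Hilbert summands for ReLU and tanh networks}
The criterion of Theorem \ref{thm:p} distinguishes between standard activations. Both parts of the next result apply when $d\ge2$, the sets $\X$ and $\Omega_1$ are Euclidean unit balls, and $\Omega_2=[-1,1]$.

\begin{proposition}\label{prop:relu}
Consider a network with activation $g$.
\begin{enumerate}
\item Let $g$ be positively homogeneous of degree $k>0$, such as ReLU or a power of it. Let $\Omega$ be convex, with $0$ in its interior. Then there is a maximal singular family with $\F\equiv\sum_{i\in I}\Ls^p(\mu_i)$ for all $1\le p\le\infty$. In particular, $\F$ is the sum of the RKHSs $\Ls^2(\mu_i)$.
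\item Let $g=\tanh$ and $d\ge2$. Let $0$ be an interior point of $\X$, let $\Omega_1$ be the Euclidean unit ball, and let $0\in\Omega_2$. Then $\F\equiv\sum_{i\in I}\Ls^p(\mu_i)$ fails for every singular family and every $p>1$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Theorem \ref{thm:p}, it suffices to decide whether $\sigma$ is flexible.

(1) Let $\rho$ be the Minkowski functional of $\Omega$, and let $f=A\mu$ with $\|\mu\|\le1$. For $0<t<1$, let $\mu_t$ be the image of $\rho^k\mu$ under the map $w\mapsto tw/\rho(w)$ on $\Omega\setminus\{0\}$. Then $\|\mu_t\|\le1$ and $A\mu_t=t^kf$, and $\mu_t$ is concentrated on $\{\rho=t\}$. For any finite positive $\lambda$, this set is $\lambda$-null for all but countably many $t$. Taking such a $t$ close to one shows that $\sigma$ is flexible.

(2) Let $z_j=\mathrm i\pi(j+\frac12)$, $j\in\mathbb Z$, be the poles of $\tanh$. For odd $n$, the partial fraction expansion gives $g^{(n)}(t)=-n!\sum_j(t-z_j)^{-n-1}$. At $t=0$ all terms have the same sign, and $|t-z_j|^2=t^2+|z_j|^2$ for real $t$. Hence $|g^{(n)}(t)/g^{(n)}(0)|\le1$, and for $t\ne0$ this ratio tends to zero as $n\to\infty$ through odd values.

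Let $R$ be an odd polynomial on $\R^d$. For odd $n\ge\deg R$, the function $R_n(\theta)=|\theta|^nR(\theta/|\theta|)$ is a homogeneous polynomial of degree $n$. Applying $R_n(\partial_x)$ to $\sigma(x,\cdot)$ at $x=0$ shows that
\[
u_n(\theta,b)=R_n(\theta)\,g^{(n)}(-b)/g^{(n)}(0)
\]
belongs to $\G$. These functions are bounded by $\max_{S^{d-1}}|R|$. They converge pointwise to $R$ on $\Sigma=S^{d-1}\times\{0\}$ and to zero elsewhere. Therefore
\[
\Bigl|\int_\Sigma\psi\,d\tau\Bigr|\le\|A\tau\|_\F\,\sup_\Sigma|\psi|\qquad(\tau\in\M(\Omega))
\]
for all odd polynomials $\psi$. By approximation, the same holds for all bounded odd Borel functions on $\Sigma$.

Let $\lambda$ be the uniform probability measure on $\Sigma$, which is diffuse, and let $\nu=\operatorname{sgn}(\theta_1)\lambda$. Suppose that $\mu$ is concentrated on a Borel set $E$. Taking $\tau=\nu-\mu$ and $\psi=\operatorname{sgn}(\theta_1)\mathbf 1_{\Sigma\setminus(E\cup(-E))}$, we get $\|A\nu-A\mu\|_\F\ge1-2\lambda(E)$. So Definition \ref{def:flex} fails for $f=A\nu$ and $\eps=1/3$.
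\end{proof}

\subsection{Countable networks}
For weights and inputs in dual balls, we can decide the dichotomy of Theorem \ref{thm:zero} for every continuous activation.

\begin{proposition}\label{prop:poly}
Consider a network with $d\ge2$, where $\Omega_1$ is the unit ball or the unit sphere of $\|\cdot\|_\circ$ and $\X=\{\|x\|_*\le\varrho\}$. The following are equivalent.
\begin{enumerate}
\item For every $b\in\Omega_2$, the activation $g$ is a polynomial on $(-\varrho-b,\varrho-b)$.
\item $\F$ is finite-dimensional.
\item $\F\equiv\At$.
\item Some sum $\sum_j\Ls^p(\pi_j)$ with fewer than $\cc$ non-discrete measures is dense in $\F$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (1). The union of the intervals has finitely many components, and $g$ is a single polynomial on each of them. So the neurons are polynomials of bounded degree, and (2) holds. Under (2) the weak* and norm topologies agree, so $B$ is the closed convex hull of $\{\pm\sigma_w\}$, and Lemma \ref{lem:open} gives (3). Clearly (3) implies (4). If (1) fails, then (N1) and (N2) hold, and (4) fails by Theorem \ref{thm:net}.
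\end{proof}

When these conditions fail, apply Theorem \ref{thm:net}(1) to a diffuse probability measure $\nu$ on $K\times\{b_0\}$. It shows that $A\nu$ has norm one and lies at distance at least one, in $\F$, from every countable network.

\begin{remark}\rm
The restriction $d\ge2$ cannot be dropped. Let $\X=\Omega_1=[-1,1]$, $\Omega_2=\{0\}$ and $g(t)=\sum_{k\ge1}t^{2^k}/(2^k)!$. Then $\G$ is the closed span of the monomials $\theta^{2^k}$. Since $\sum_k2^{-k}<\infty$, the Clarkson--Erd\H{o}s theorem \cite{CE} shows that every element of this closed span is given on $(-1,1)$ by a convergent power series. By the uniform boundedness principle, $\theta\mapsto\sigma_{(\theta,0)}\in\G^*$ is locally Lipschitz on $(-1,1)$. So every $A\mu$ is a Bochner integral of neurons, and $B$ is the closed convex hull of $\{\pm\sigma_w\}$. Hence $\F\equiv\At$, although $g$ is entire and not a polynomial.
\end{remark}

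\section{Conclusion and Future Work}
The decomposition \eqref{eq:SK} extends to all exponents, for a suitable maximal singular family, exactly when $\sigma$ is flexible. Its non-discrete summands can either be dispensed with entirely or are needed in continuum number. For the non-polynomial networks of Theorem \ref{thm:net} they are needed, and a form of maximality is necessary.

Two problems remain open. We have decided flexibility for homogeneous activations and for tanh, but we do not have a criterion in terms of a general activation $g$. Also, Theorem \ref{thm:net} relies on directions and on the product structure of $\Omega$. It does not cover $d=1$ with an interval of biases, or parameter sets that couple the weights to the biases.

\end{document}
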